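\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newcommand{\A}{\mathcal{A}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\mathtt{val}}
\newcommand{\opt}{\mathtt{opt}}
\newcommand{\marg}{\mathit{marg}}
\newcommand{\LB}{\mathit{LB}}
\newcommand{\UB}{\mathit{UB}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\sv}{\phi}
\newcommand{\tuple}[1]{\langle#1\rangle}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{How Local Is the Shapley Value in Allocation Problems? Bounds, Approximations, and a Sharp Threshold for Random Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In an allocation game, each good has a value, each agent may receive at most $k$ of the goods she is interested in, and a coalition is worth the value of its best allocation. The Shapley value of these games is $\#$P-hard to compute. Lupia et al.\ bounded it from both sides by enumerating the neighbors of an agent, observed that the bounds were often close, and asked for tighter bounds with a tunable cost.

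We determine how far from an agent one has to look. In every allocation game, the bounds obtained from the ball of radius $r$ around an agent differ by a factor of at most $(kb^3)^{1/r}$, where $b$ is the number of agents in the ball. Hence radius $O(\epsilon^{-1}\log(kn))$ gives relative error $\epsilon$ for all $n$ agents, and this order is optimal for $k=1$. On average a much smaller radius suffices. For values in $[0,1]$, an explicit function of the ball has mean squared error at most $4k\bar d/r$, where $\bar d$ is the average number of goods of interest per agent.

For a model of sparse random instances with unit values, we obtain a limit formula for the Shapley values of individual agents and a critical density of agents. Below it, the average gap between the bounds vanishes as the radius grows, independently of the size of the instance. Above it, no guaranteed upper bound of fixed radius is accurate on average.
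\end{abstract}

\section{Introduction}

\subsection{Coalitional Game Theory}

A coalitional game $\tuple{N,v}$ assigns a worth $v(C)$ to each subset $C$ of a set $N$ of $n$ agents. For $i\notin C$, write $\marg(i,C)=v(C\cup\{i\})-v(C)$. The \emph{Shapley value}~\cite{Sha53} pays each agent her expected marginal contribution to her predecessors in a uniformly random order. Equivalently~\cite{Owe72}, if $X_t$ contains each agent other than $i$ independently with probability $t$, then
\begin{equation}\label{eq:owen}
\sv_i=\int_0^1\E\,\marg(i,X_t)\,dt .
\end{equation}
This expression involves all agents, even when each of them interacts with only a few others. Our question is how much the distant agents matter.

\subsection{Allocation Games}

Allocation games model the fair division of indivisible goods when monetary compensation is possible~\cite{Mou92,GS14}. The Shapley value of the optimal welfare has also been adopted as a benchmark for division without money~\cite{BLWZ26}. In allocation games it is $\#$P-hard to compute~\cite{GS14}. It is tractable when each agent receives at most one good and the interaction graph has bounded treewidth~\cite{GLS15}, and it can be estimated by sampling~\cite{LSWW12,Mal13}.

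Lupia, Mendicelli, Ribichini, Scarcello, and Schaerf~\cite{LMRSS17} proposed guaranteed bounds for large instances. They enumerate the subsets of the neighbors of an agent, and treat all other agents as present for the lower bound and as absent for the upper bound. The bounds were often close in their experiments, but came with no guarantee of accuracy. Their paper ends by asking for tighter bounds whose cost can be tuned.

The natural parameter to tune is the radius of the neighborhood. However, a larger radius need not obviously help. A single agent can change an optimal allocation at any distance through a chain of reassignments, and the number of such chains may be exponential in their length.

\subsection{Contribution}

Let $\LB_i^r\le\sv_i\le\UB_i^r$ be the bounds of radius $r$, and let $B_r(i)$ be the set of agents within distance $r$ of $i$. We work in the model of~\cite{LMRSS17}, where the value of a good does not depend on who receives it and each agent receives at most $k$ goods.

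\begin{enumerate}
\item \emph{Every agent.} In every instance,
\[
\UB_i^r\le\bigl(k\,|B_r(i)|^3\bigr)^{1/r}\,\LB_i^r
\]
(Theorem~\ref{thm:bounds}). Thus the gap is controlled by the number of agents in the ball, however many chains it contains. Radius $O(\epsilon^{-1}\log(kn))$ always gives relative error $\epsilon$, and a constant radius does so on graphs of subexponential growth. For $k=1$, no function of the ball has a better worst-case order of error (Theorem~\ref{thm:tight}).

\item \emph{Most agents.} For values in $[0,1]$, an explicit function of the ball of radius $r$ approximates the Shapley value with mean squared error at most $4k\bar d/r$, where $\bar d$ is the average number of goods of interest per agent (Theorem~\ref{thm:local}). No assumption on growth, maximum degree, or cycles is needed.

\item \emph{Random instances.} Suppose that goods have unit value and that each agent draws a random number of them uniformly, with finite mean. We give an explicit formula that attains the same mean squared error in the limit (Theorem~\ref{thm:formula}). We also identify a critical density of agents, possibly infinite, below which the bounds of large constant radius meet on average and above which they do not (Theorem~\ref{thm:threshold}). Above this density, the Shapley value can be estimated locally but cannot be certified locally.
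\end{enumerate}

Truncating the Shapley value to a neighborhood has been studied in feature attribution~\cite{CSWJ19}, where the error is bounded by assuming that distant features are nearly independent. We need no such assumption. The \emph{total} value of an optimal matching in a sparse graph is known to be locally approximable~\cite{KMW06,NO08,EL10}, and so are balanced loads~\cite{AS16}. The limit of the total value on random graphs is also known~\cite{KS81,BLS13,LLM13}. We rederive that limit for our model along the way and claim no novelty for it. Our results concern the shares of individual agents, which are averages of differences between two such totals.

Several tools are borrowed. Deleting a small random fraction of the nodes to weaken long-range dependence is an idea from percolation, used algorithmically in~\cite{GGW14}. Section~\ref{sec:local} combines smoothing by random perturbations (see, e.g.,~\cite{ALST14}) with the extragradient method~\cite{Kor76,Nem04}. Section~\ref{sec:random} uses interpolation as in~\cite{BGT13} and a variant of the pinning argument of~\cite{CEGHR20}. The way it selects a fixed point parallels the Maxwell construction in coding theory~\cite{MMU08}.

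\subsection{The Case Study}

The application in~\cite{LMRSS17} is the Italian research assessment program VQR. Agents are researchers, goods are publications, $k=2$, and distance is measured in the co-authorship graph. Theorems~\ref{thm:bounds} and~\ref{thm:local} apply to every such instance. In the random model with $k=2$, equal scores, and a Poisson number of publications per researcher, the critical density is infinite exactly when the mean of that number is at most $2e^{3/4}\approx4.23$ (Corollary~\ref{cor:poisson}). This model has few short cycles, unlike real co-authorship graphs, and we report no experiments.

\section{Preliminaries}

An \emph{allocation scenario} $\A=\tuple{N,\GG,\Omega,\val,k}$ consists of agents $N$, goods $\GG$ with values $\val(g)\ge0$, a set $\Omega(i)\subseteq\GG$ for each agent, and a positive integer $k$. An allocation for $C\subseteq N$ gives each $i\in C$ at most $k$ goods of $\Omega(i)$, and gives no good twice. The worth $v(C)=\opt(C)$ is the largest total value of such an allocation. This function is submodular, that is, $\marg(i,C)$ is non-increasing in $C$~\cite{GS14}. We put $\bar d=\frac1n\sum_i|\Omega(i)|$.

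The \emph{incidence graph} joins each agent $i$ to the goods in $\Omega(i)$. The \emph{agents graph} joins two agents who share a good, and $B_r(i)$ is the set of agents at distance at most $r$ from $i$ in this graph. The \emph{ball of radius $r$} is the scenario restricted to $B_r(i)$ and to the goods of these agents, rooted at $i$ and taken up to isomorphism. For $r\ge1$, define
\[
\UB_i^r=\int_0^1\E\,\marg\bigl(i,X_t\cap B_r(i)\bigr)\,dt,\qquad
\LB_i^r=\int_0^1\E\,\marg\bigl(i,X_t\cup(N\setminus B_r(i))\bigr)\,dt .
\]
Submodularity gives $\LB_i^r\le\sv_i\le\UB_i^r$. For $r=1$ these are the bounds of~\cite{LMRSS17}. Note that $\UB_i^r$ is the Shapley value of $i$ in the ball alone. It is therefore the smallest function of the ball that is an upper bound on $\sv_i$ in all scenarios.

\begin{example}
Take $k=1$ and unit-value goods $g_0,\dots,g_r$. Let $\Omega(0)=\{g_0\}$, $\Omega(r+1)=\{g_r\}$, and $\Omega(j)=\{g_{j-1},g_j\}$ for $1\le j\le r$. Agent $0$ contributes $1$ unless all other agents precede her. Hence $\UB_0^r=1$, $\sv_0=1-\frac1{r+2}$, and $\LB_0^r=1-\frac1{r+1}$. \hfill$\lhd$
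\end{example}

Standard facts on matroids and flows can be found in~\cite{Sch03}, and those on Poisson processes in~\cite{LP17}.

\section{Useful Properties of Allocation Games}

The sets of goods that can be allocated to a given coalition are the independent sets of a transversal matroid. The greedy algorithm therefore reduces general values to unit values.

\begin{fact}[Layers]\label{fact:layers}
For $z\ge0$, let $\A_z$ keep the goods of value greater than $z$ and give each of them value $1$. Then $\opt_\A(C)=\int_0^\infty\opt_{\A_z}(C)\,dz$ for every coalition $C$.
\end{fact}

In the rest of this section all values are $1$. Let $\nu(C,H)$ be the largest number of goods of $H\subseteq\GG$ that can be allocated to $C$. By the max-flow min-cut theorem,
\begin{equation}\label{eq:cut}
\nu(C,H)=\min_{F\subseteq H}\Bigl(\sum_{j\in C}\nu(\{j\},F)+|H\setminus F|\Bigr),
\end{equation}
where $\nu(\{j\},F)=\min(k,|\Omega(j)\cap F|)$. For $S\subseteq H$, the \emph{cost} to $C$ of giving up $S$ is
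\[
c_{C,H}(S)=\nu(C,H)-\nu(C,H\setminus S).
\]
Since $\nu(C,\cdot)$ is a matroid rank function, the cost is supermodular in $S$ and non-increasing in $H$. We write $c_C$ when $H=\GG$.

A set $S$ is \emph{free} for $C$ if $c_C(S)=0$, and a good is free if its singleton is. The free sets are the independent sets of the dual matroid, whose rank function is $|S|-c_C(S)$. A set of free goods need not be a free set. A good that is not free is a coloop: removing it from any $H$ that contains it lowers $\nu(C,H)$ by one.

\begin{fact}[Free goods]\label{fact:free}
Let $F$ be the set of goods that are free for $C$, and let $i\notin C$.
\begin{enumerate}
\item[(a)] $\marg(i,C)=\max\{|S|-c_C(S): S\subseteq\Omega(i),\ |S|\le k\}$, and a free set attains the maximum.
\item[(b)] $\nu(C,\GG)=\nu(C,F)+|\GG\setminus F|$ and $\nu(C,F)=\sum_{j\in C}\nu(\{j\},F)$.
\item[(c)] For every $S$, the cost $c_C(S)$ is non-decreasing in $C$.
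\end{enumerate}
\end{fact}

\begin{proof}
For (a), maximize over the bundle $S$ given to $i$. Replacing $S$ by a largest free subset preserves its dual rank.

The first equality in (b) holds because the goods outside $F$ are coloops. For the same reason, $\nu(C,F\setminus\{g\})=\nu(C,F)$ for every $g\in F$. Apply~\eqref{eq:cut} with $H=F$. A minimizer that omits some $g\in F$ would give $\nu(C,F\setminus\{g\})<\nu(C,F)$. So the minimizer is $F$ itself.

For (c), add one new agent for each good of $S$, interested in that good only. Their joint contribution to $C$ is $|S|-c_C(S)$, and it is non-increasing in $C$ by submodularity. \qed
\end{proof}

\section{Lower and Upper Bounds for the Shapley Value}

For a fixed $t$, the integrands defining the two bounds can be far apart. We compare them at slightly different values of $t$. The next lemma shows that removing a small random fraction of a coalition in the ball compensates for adding all agents outside the ball.

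\begin{lemma}[Thinning]\label{lem:thin}
Assume unit values. Let $Y\subseteq B_r(i)\setminus\{i\}$, and let $Y_l$ be the set of its members at distance $l$ from $i$. Let $Y'$ keep each member of $Y$ independently with probability $\theta$, and put $O=N\setminus B_r(i)$. Then
\[
\E\,\marg(i,Y'\cup O)\ \ge\ \marg(i,Y)-k\,|Y_r|\,\theta^r .
\]
\end{lemma}

\begin{proof}
We first fix an allocation that does not depend on $Y'$. Let $F$ be the set of goods that are free for $Y$. By Fact~\ref{fact:free}(a), there is a set $S_i\subseteq\Omega(i)$ that is free for $Y$ and has size $\marg(i,Y)$. Then $S_i\subseteq F$, and Fact~\ref{fact:free}(b) gives
\[
\nu(Y,F\setminus S_i)=\nu(Y,F)=\sum_{j\in Y}\nu(\{j\},F).
\]
Hence there are disjoint bundles $S_j\subseteq\Omega(j)\cap(F\setminus S_i)$, for $j\in Y$, with $|S_j|=\nu(\{j\},F)$.

Put $H_0=S_i$. For $1\le l\le r$, let $H_l$ be the union of the bundles of $Y_l$, and let $H_l'$ be the union of the bundles of $Y_l\cap Y'$. For $0\le l\le r$, let $C_l$ consist of $O$ and the members of $Y'$ at distance greater than $l$. Thus $C_r=O$ and $C_0=Y'\cup O$. Write $c_l=c_{C_l,F}$.

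Fix $l\ge1$. The coalition $C_{l-1}$ is obtained from $C_l$ by adding $Y_l\cap Y'$. No added agent $j$ can receive more than $|S_j|$ goods of $F$, so
\[
\nu(C_{l-1},F)\le\nu(C_l,F)+|H_l'| .
\]
On the other hand, we may give the added agents their bundles, which avoid $H_{l-1}$. No member of $C_l$ is interested in $H_{l-1}$, because these goods belong to agents at distance $l-1$. Therefore
\[
\nu(C_{l-1},F\setminus H_{l-1})\ge\nu(C_l,F\setminus H_l')+|H_l'| .
\]
Subtracting gives
\begin{equation}\label{eq:step}
c_{l-1}(H_{l-1})\le c_l(H_l').
\end{equation}

Now condition on $C_l$, which is independent of $Y_l\cap Y'$, and order the bundles of $Y_l$. By supermodularity, the increase of $c_l$ caused by a bundle on top of its surviving predecessors is at most the increase it causes on top of all its predecessors. Each bundle survives with probability $\theta$, and $c_l(\emptyset)=0$. Summing over the bundles yields $\E[c_l(H_l')\mid C_l]\le\theta\,c_l(H_l)$. Together with~\eqref{eq:step}, this gives
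\[
\E\,c_0(S_i)\le\theta^r c_r(H_r)\le\theta^r k|Y_r| .
\]
Finally, costs are non-increasing in the set of available goods, so Fact~\ref{fact:free}(a) gives $\marg(i,C_0)\ge|S_i|-c_{C_0}(S_i)\ge|S_i|-c_0(S_i)$. \qed
\end{proof}

\begin{theorem}\label{thm:bounds}
For every allocation scenario, every agent $i$, and every $r\ge1$,
\[
\LB_i^r\ \le\ \sv_i\ \le\ \UB_i^r\ \le\ \bigl(k\,|B_r(i)|^3\bigr)^{1/r}\,\LB_i^r .
\]
\end{theorem}

\begin{proof}
By Fact~\ref{fact:layers}, it suffices to prove the last inequality in each layer. We keep the distances of the original scenario. This is allowed because Lemma~\ref{lem:thin} uses only that the distances of two agents who share a good differ by at most one.

Let $b=|B_r(i)|$, and let $s$ be the number of agents at distance exactly $r$. If $s=0$, or if $i$ has no good in the layer, the two bounds coincide. Otherwise $b\ge r+s\ge2$. Moreover $\UB_i^r\ge1/b$, because $i$ contributes at least $1$ when she arrives first in the ball.

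Let $\overline\mu(t)$ and $\underline\mu(t)$ be the integrands of $\UB_i^r$ and $\LB_i^r$. Apply Lemma~\ref{lem:thin} to $Y=X_t\cap B_r(i)$. Then $Y'$ has the law of $X_{\theta t}\cap B_r(i)$, so $\underline\mu(\theta t)\ge\overline\mu(t)-kst\theta^r$. With $A=ksb/2\ge1$, it follows that
\[
\LB_i^r\ge\theta\int_0^1\underline\mu(\theta t)\,dt
\ge\theta\Bigl(\UB_i^r-\frac{ks\theta^r}2\Bigr)
\ge\theta\,(1-A\theta^r)\,\UB_i^r .
\]
Choose $\theta=(A(r+1))^{-1/r}$. Since $r/(r+1)\ge e^{-1/r}$, the factor on the right is at least $(eA(r+1))^{-1/r}$. From $b\ge r+s$ we get $s(r+1)\le(b+1)^2/4$. Hence $eA(r+1)\le\frac e8kb(b+1)^2\le kb^3$, as $b\ge2$. \qed
\end{proof}

\begin{corollary}
Let $\epsilon>0$.
\begin{enumerate}
\item[(a)] If $r\ge\ln(kn^3)/\ln(1+\epsilon)$, then $\UB_i^r\le(1+\epsilon)\LB_i^r$ for every agent.
\item[(b)] Fix $k$ and a function $\beta$ with $\beta(r)^{1/r}\to1$. Consider the scenarios in which $|B_r(i)|\le\beta(r)$ for all $i$ and $r$. For fixed $\epsilon$, one can deterministically compute numbers $U_i$ with $U_i/(1+\epsilon)\le\sv_i\le U_i$ for all $i$, by solving $O(n)$ allocation problems with a bounded number of agents each.
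\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from $|B_r(i)|\le n$. For (b), choose a constant $r$ with $(k\beta(r)^3)^{1/r}\le1+\epsilon$, and compute $U_i=\UB_i^r$ by enumerating the subsets of $B_r(i)$. \qed
\end{proof}

Part (b) covers classes of unbounded treewidth, such as grids of any fixed dimension. We next show that the relative gap $O(\log|B_r(i)|/r)$ given by Theorem~\ref{thm:bounds} for $k=1$ cannot be improved by any other use of the ball.

\begin{theorem}\label{thm:tight}
Let $L,q\ge1$ be integers and let $r=qL$. There are two scenarios with $k=1$, unit values, and at most $2^{q+2}L$ agents, in which an agent $i$ has the same ball of radius $r$, while $\sv_i=1$ in the first and $\sv_i\le1-1/(6L)$ in the second.
\end{theorem}

\begin{proof}
Take a complete binary tree of depth $q$ and replace each edge by a path of $L$ edges. The vertices are the goods. Each edge is an agent interested in its two endpoints, and $i$ is a further agent interested only in the root. This is the first scenario. All agents can be served at once, with each edge taking its lower endpoint, so $\sv_i=1$.

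For the second scenario, add for each leaf an agent interested only in that leaf. These agents are at distance $r+1$ from $i$. If $X_t$ contains a whole path from the root to a leaf, together with the agent of that leaf, then $\marg(i,X_t)=0$. Suppose that $t^L\ge3/4$. A branching process with offspring law $\Bin(2,3/4)$ survives with probability $8/9$, so this event has probability at least $\frac89\cdot\frac34=\frac23$. The set of such $t$ has measure $1-(3/4)^{1/L}\ge1/(4L)$. The claim follows from~\eqref{eq:owen}. \qed
\end{proof}

For $q\ge\log_2L$ we have $\log n=\Theta(q)$. Taking $L=\Theta(1/\epsilon)$ shows that radius $\Omega(\epsilon^{-1}\log n)$ is necessary for relative error $\epsilon$.

\section{Approximating the Shapley Value Locally}\label{sec:local}

The agent in Theorem~\ref{thm:tight} is a single root among many agents. We now show that a radius independent of $n$ suffices for most agents of any sparse scenario. The first step is to describe the Shapley value as the solution of an optimization problem, in such a way that nearly optimal solutions are close to it.

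Let $v$ be monotone and submodular, with $v(\emptyset)=0$ and all marginal contributions at most $k$. Define
\[
P=\Bigl\{z\in\mathbb R_{\ge0}^N:\ \sum_{i\in C}z_i\le v(C)\text{ for all }C\subseteq N\Bigr\},\qquad
\Psi(w)=\max_{z\in P}\,\tuple{w,z}.
\]

\begin{lemma}[Stability]\label{lem:stable}
Let $w$ be uniform in $[0,1]^N$. If a measurable map $z(w)\in P$ satisfies $\E\tuple{w,z(w)}\ge\E\,\Psi(w)-\delta$, then $\|\E z-\sv\|_2^2\le4k\delta$.
\end{lemma}

\begin{proof}
By the greedy algorithm, $\Psi(w)=\int_0^\infty v(\{j:w_j>s\})\,ds$ for all $w\in\mathbb R^N$. Almost everywhere, $\partial_i\Psi(w)$ equals $\marg(i,\{j:w_j>w_i\})$ if $w_i>0$, and $0$ otherwise. So this derivative lies in $[0,k]$ and has expectation $\sv_i$. Shifting $w_i$ by $s$ changes the law of $w$ by at most $|s|$ in total variation, and hence changes that expectation by at most $k|s|$. Writing $e_i$ for the $i$th unit vector, we obtain for every real $a_i$
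\[
\E[\Psi(w+a_ie_i)-\Psi(w)]\le a_i\sv_i+ka_i^2/2 .
\]
Suppose that $a\ge0$ or $a\le0$ coordinatewise. Submodularity, applied inside the integral, gives $\Psi(w+a)-\Psi(w)\le\sum_i[\Psi(w+a_ie_i)-\Psi(w)]$. Thus
\[
\E\Psi(w)-\delta+\tuple{a,\E z}\le\E\tuple{w+a,z}\le\E\Psi(w+a)\le\E\Psi(w)+\tuple{a,\sv}+\tfrac k2\|a\|_2^2 .
\]
Taking $a=(\E z-\sv)_+/k$ gives $\|(\E z-\sv)_+\|_2^2\le2k\delta$. Taking $a=-(\sv-\E z)_+/k$ gives the same bound for the negative part. \qed
\end{proof}

For a scenario with unit values, $\Psi(w)$ is the value of a best allocation when each good given to $i$ is worth $w_i$. Indeed, by the max-flow min-cut theorem, $P$ is the set of vectors of bundle sizes of fractional allocations. So it is enough to find a good fractional allocation locally.

Discard the goods that interest nobody, and let $d_g$ be the number of agents interested in $g$. Let $Q$ be the set of pairs $u=(y,p)$ with $y_{ig}\in[0,1]$ for $g\in\Omega(i)$, $\sum_gy_{ig}\le k$ for each $i$, and $p_g\in[0,1]$ for each $g$. We use the norm $\|u\|^2=\sum y_{ig}^2+\sum d_gp_g^2$, with its inner product, and write $\Pi$ for the projection onto $Q$. This projection acts separately on each agent and each good. Let $V(y,p)$ have coordinate $p_g-w_i$ at $(i,g)$ and coordinate $(1-\sum_iy_{ig})/d_g$ at $g$.

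\begin{algorithm}
\caption{A local fractional allocation}\label{alg:local}
\textbf{Input:} A scenario with unit values, weights $w\in[0,1]^N$, and a radius $r$;\\
\textbf{Output:} A vector $z(w)\in P$;
\begin{algorithmic}[1]
\State $u_0:=0$;
\For{$l=1,\dots,r$}
\State $\bar u_l:=\Pi(u_{l-1}-V(u_{l-1}))$;
\State $u_l:=\Pi(u_{l-1}-V(\bar u_l))$;
\EndFor
\State $(\hat y,\hat p):=(\bar u_1+\dots+\bar u_r)/r$;
\State \Return $z_i:=\sum_{g\in\Omega(i)}\hat y_{ig}/\max(1,\sum_j\hat y_{jg})$, for each $i\in N$;
\end{algorithmic}
\end{algorithm}

For unit values, put $\tilde\sv^r=\E z(w)$, where $z$ is the output of Algorithm~\ref{alg:local} and $w$ is uniform in $[0,1]^N$. For general values, integrate this vector over the layers.

\begin{theorem}\label{thm:local}
For every $r\ge1$, the number $\tilde\sv_i^r$ depends only on the ball of radius $r$ around $i$. In every scenario with values in $[0,1]$,
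\[
\frac1n\sum_{i\in N}\bigl(\sv_i-\tilde\sv_i^r\bigr)^2\le\frac{4k\bar d}r .
\]
\end{theorem}

\begin{proof}
By Fact~\ref{fact:layers} and Jensen's inequality, we may assume unit values.

In each projection step, a node of the incidence graph uses its own data (its incident edges and, for an agent, her weight), its own variables, and those of its neighbors. All variables start at $0$. After $s$ steps, the variables of a node therefore depend only on the data of nodes within distance $s-1$. The vector $\hat y$ uses $2r-1$ steps, and the last line adds two to the distance. So $z_i$ depends on the data within distance $2r$ in the incidence graph, all of which belong to the ball.

For the error bound, define $\Lambda(y,p)=\sum_{i,g}(w_i-p_g)y_{ig}+\sum_gp_g$. For $\bar u=(\bar y,\bar p)$ and $u=(y,p)$ we have $\tuple{V(\bar u),\bar u-u}=\Lambda(y,\bar p)-\Lambda(\bar y,p)$. By the Cauchy--Schwarz inequality, $V$ is $1$-Lipschitz. For any $u\in Q$, the two projections and the Lipschitz bound give
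\begin{align*}
2\tuple{V(\bar u_l),u_l-u}&\le\|u_{l-1}-u\|^2-\|u_l-u\|^2-\|u_{l-1}-u_l\|^2,\\
2\tuple{V(u_{l-1}),\bar u_l-u_l}&\le\|u_{l-1}-u_l\|^2-\|\bar u_l-u_l\|^2-\|u_{l-1}-\bar u_l\|^2,\\
2\tuple{V(\bar u_l)-V(u_{l-1}),\bar u_l-u_l}&\le\|u_{l-1}-\bar u_l\|^2+\|\bar u_l-u_l\|^2 .
\end{align*}
Their sum is $2\tuple{V(\bar u_l),\bar u_l-u}\le\|u_{l-1}-u\|^2-\|u_l-u\|^2$. Averaging over $l$ and using $\|u\|^2\le2n\bar d$, we get
\[
\Lambda(y,\hat p)-\Lambda(\hat y,p)\le n\bar d/r\qquad\text{for all }(y,p)\in Q .
\]
Let $y$ be a best allocation for the weights $w$, so that $\Lambda(y,\hat p)\ge\Psi(w)$. Let $p_g=1$ if $\sum_j\hat y_{jg}>1$, and $p_g=0$ otherwise. Since all weights are at most $1$,
\[
\Lambda(\hat y,p)=\sum_{i,g}w_i\hat y_{ig}-\sum_g\Bigl(\sum_j\hat y_{jg}-1\Bigr)_+\le\tuple{w,z}.
\]
The last line of the algorithm scales $\hat y$ to a feasible fractional allocation, so $z\in P$. Lemma~\ref{lem:stable} now applies with $\delta=n\bar d/r$. \qed
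\end{proof}

In particular, the total Shapley value of any group $S$, such as a department, is guaranteed to lie within $2\sqrt{k\bar d\,n|S|/r}$ of $\sum_{i\in S}\tilde\sv_i^r$.

\section{Random Instances}\label{sec:random}

\subsection{The Model and the Results}

Fix $k$ and a random non-negative integer $D$ with $0<\E D<\infty$. The scenario $\A(m,\rho)$ has $m$ goods of unit value and a Poisson number of agents with mean $\rho m$, where $\rho>0$. Each agent independently samples a copy of $D$ and draws that many goods uniformly, with replacement. Limits are taken as $m\to\infty$ with all other parameters fixed. For $x\in[0,1]$ and a density $\sigma\ge0$, put
\begin{gather*}
h(x)=\E\min(k,\Bin(D,x)),\qquad f_\sigma(x)=e^{-\sigma h'(x)},\\
\Phi_\sigma(x)=\sigma h(x)+1-x+x\ln x .
\end{gather*}
We have $h'(x)=\sum_{d\ge1}d\Pr(D=d)\Pr(\Bin(d-1,x)<k)$. So $h$ is concave, $h'>0$ on $[0,1)$, and $f_\sigma$ is continuous and non-decreasing. Also, $h$ is analytic on $(0,1)$, since $\Pr(\Bin(D,x)=j)=x^jG^{(j)}(1-x)/j!$, where $G$ is the generating function of $D$.

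Since $\Phi_\sigma'(x)=\ln x-\ln f_\sigma(x)$, every minimizer of $\Phi_\sigma$ on $[0,1]$ is a fixed point of $f_\sigma$. Let $x^*(\sigma)$ be the largest minimizer and $x^+(\sigma)$ the largest fixed point. Because $h$ is strictly increasing, every minimizer at $\sigma$ is at least every minimizer at any $\sigma'>\sigma$. Hence all but countably many densities are \emph{regular}, meaning that the minimizer is unique.

For $t,x\in[0,1]$, define messages by $x^0_{g\to i}=x$ and
\[
x^{l+1}_{g\to i}=\prod_{j\ne i:\ g\in\Omega(j)}\Bigl(1-t\,\Pr\Bigl(\sum_{g'\in\Omega(j)\setminus\{g\}}\xi^l_{g'\to j}<k\Bigr)\Bigr),
\]
where the $\xi^l_{g\to i}$ are independent Bernoulli variables with means $x^l_{g\to i}$. Put
\[
M_i^r(t,x)=\E\min\Bigl(k,\sum_{g\in\Omega(i)}\xi^r_{g\to i}\Bigr),\qquad
\hat\sv_i^r=\int_0^1M_i^r\bigl(t,x^*(t\rho)\bigr)\,dt .
\]

\begin{theorem}[Limit formula]\label{thm:formula}
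In $\A(m,\rho)$, for every $r\ge1$,
\[
\limsup_{m\to\infty}\ \frac1{\rho m}\,\E\sum_i\bigl(\sv_i-\hat\sv_i^r\bigr)^2\le\frac{4k\,\E D}r .
\]
\end{theorem}

\begin{theorem}[Threshold]\label{thm:threshold}
Let $\rho_c=\inf\{\sigma:x^*(\sigma)<x^+(\sigma)\}$, with $\inf\emptyset=\infty$.
\begin{enumerate}
\item[(a)] If $\rho<\rho_c$, then $\lim_{r\to\infty}\lim_{m\to\infty}\frac1{\rho m}\E\sum_i(\UB_i^r-\LB_i^r)=0$.
\item[(b)] If $\rho>\rho_c$, there is $\gamma>0$ such that $\lim_{m\to\infty}\frac1{\rho m}\E\sum_i(\UB_i^r-\sv_i)\ge\gamma$ for every $r$.
\end{enumerate}
\end{theorem}

Recall that $\UB_i^r$ is the smallest guaranteed upper bound that depends only on the ball. So in case (b) every such bound has average error at least $\gamma-o(1)$.

\subsection{Free Goods in Random Instances}

Let $N_\sigma$ be the set of agents of $\A(m,\sigma)$, coupled so that it increases with $\sigma$. By Fact~\ref{fact:free}(c), the set of free goods then decreases. Our first lemma shows that a few random free goods usually form a free set, at a slightly lower density.

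\begin{lemma}\label{lem:pin}
Fix $\sigma,\delta>0$ and $J$, and draw goods $g_1,\dots,g_J$ uniformly and independently of everything else. With probability $1-o(1)$, those that are free for $N_{\sigma+\delta}$ are distinct and form a free set for $N_\sigma$.
\end{lemma}

\begin{proof}
Fix $l\le J$, and let $K$ be the closure of $\{g_1,\dots,g_{l-1}\}$ in the dual matroid of $N_\sigma$. Add the agents of $N_{\sigma+\delta}\setminus N_\sigma$ one at a time, and follow the quantity $|K|-c_C(K)$ for the current coalition $C$. It is non-negative, starts below $J$, and never increases.

It drops whenever the new agent draws at least one good and all her goods are currently free goods of $K$. Indeed, she then raises $\nu(C,\GG)$ and leaves $\nu(C,\GG\setminus K)$ unchanged. While $K$ contains at least $\epsilon m$ free goods, each new agent does this with probability at least $\E[\epsilon^D\mathbf 1_{D\ge1}]>0$. Fewer than $J$ drops are possible. So, for every fixed $\epsilon>0$, with probability $1-o(1)$ the set $K$ ends with fewer than $\epsilon m$ free goods.

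Hence the probability that $g_l$ lies in $K$ and is free for $N_{\sigma+\delta}$ tends to $0$. If this happens for no $l$, each of the goods in the statement lies outside the closure of its predecessors, and the claim follows. \qed
\end{proof}

\begin{fact}\label{fact:remove}
Fix $j$ goods. The expected number of agents of $N_\sigma$ who draw one of them is at most $\sigma j\,\E D$. The other agents and goods form a scenario whose law is at total variation distance $o(1)$ from that of $\A(m-j,\sigma)$.
\end{fact}

\begin{proof}
The first claim is a union bound. The two laws differ only in the means of the independent Poisson numbers of agents with $D=d$. These are $a_d=\sigma m\Pr(D=d)(1-j/m)^d$ and $b_d=\sigma(m-j)\Pr(D=d)$. The squared Hellinger distance is at most $\sum_d(\sqrt{a_d}-\sqrt{b_d})^2=O(\E\min(m,(D+1)^2/m))$. This tends to $0$ by dominated convergence, since the minimum is at most $D+1$. \qed
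\end{proof}

Say that $\sigma$ \emph{decouples with parameter $x$} if the following holds for any fixed number of independent uniform goods. The indicators that they are free for $N_\sigma$ converge in law to independent Bernoulli variables with mean $x$, and with probability $1-o(1)$ the free ones form a free set.

Let $o$ be an additional independent agent. By the Mecke formula, the expectation of a sum over the agents, divided by $\rho m$, equals the expectation of the corresponding term for $o$. We write $f^{\circ r}$ for the $r$th iterate of $f$.

\begin{lemma}\label{lem:tree}
Fix $r$ and $t,t',x\in[0,1]$. Let $X$ contain, independently, each agent of $B_r(o)\setminus\{o\}$ with probability $t$ and each agent outside $B_r(o)$ with probability $t'$.
\begin{enumerate}
\item[(a)] If $t'\rho$ decouples with parameter $x$, then $\E[\marg(o,X)\mid\text{the ball}]-M_o^r(t,x)\to0$ in probability.
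\item[(b)] $\E M_o^r(t,x)\to h(f_{t\rho}^{\circ r}(x))$.
\item[(c)] If $\sigma$ decouples with parameter $x$, then $x=f_\sigma(x)$.
\end{enumerate}
The same holds along a subsequence of sizes $m$, provided that decoupling holds along the sizes $m-j$ for each fixed $j\ge0$.
\end{lemma}

\begin{proof}
Explore the ball from $o$. Its size is bounded in probability, so with probability $1-o(1)$ its incidence graph is a tree. In the limit this is a Galton--Watson tree: for each $d\ge1$, a good has a Poisson number, with mean $\rho d\Pr(D=d)$, of child agents having $d-1$ child goods. Call the child goods of the agents at distance $r$ \emph{boundary} goods, and the other goods of the ball \emph{inner} goods.

Condition on the tree and on the identities of its $j$ inner goods. The outside agents are those of a Poisson process who draw no inner good. The boundary goods are uniformly chosen distinct goods among the other $m-j$, independent of that process. By Fact~\ref{fact:remove} and decoupling, they are free for the outside part of $X$ asymptotically independently with probability $x$, and the free ones form a free set with probability $1-o(1)$.

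On that event, the cost to the outside agents of any set of goods of the ball is the number of non-free boundary goods in it. So $\marg(o,X)$ can be computed inside the tree, after deleting the non-free boundary goods. In a tree, a good is free for the members of $X$ below it exactly when none of its child agents in $X$ has fewer than $k$ free child goods. The contribution of $o$ is the minimum of $k$ and the number of her free goods. Disjoint subtrees are independent, which gives the message recursion and proves (a).

The recursion is multilinear in independent messages. Averaging it over the Galton--Watson tree turns a mean message $y$ into $\exp(-t\rho h'(y))$, which proves (b).

For (c), explore one level from a uniform good in $\A(m,\sigma)$, with all agents present. The same argument shows that this good is free with probability tending to $f_\sigma(x)$. By decoupling, that probability also tends to $x$. \qed
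\end{proof}

\begin{lemma}\label{lem:select}
Every regular $\sigma>0$ decouples with parameter $x^*(\sigma)$.
\end{lemma}

\begin{proof}
Let $W_m(\sigma)=\nu(N_\sigma,\GG)/m$, and let $Z_m(\sigma)$ be the fraction of goods that are free for $N_\sigma$. The derivative of $\E W_m$ at $\sigma$ is $\E\,\marg(o,N_\sigma)\in[0,h(1)]$, so $\E W_m$ is concave and Lipschitz. The Poincar\'e inequality for Poisson processes gives $\mathrm{Var}\,W_m(\sigma)\le k^2\sigma/m$. From any sequence of sizes, extract a subsequence along which $\E W_m$ converges pointwise to a concave function $W$. By Fact~\ref{fact:remove}, the sizes $m-j$ have the same limit for each fixed $j$.

Let $\sigma>0$ be a point where $W$ is differentiable, and define $z$ by $h(z)=W'(\sigma)$. We first show that $\sigma$ decouples with parameter $z$ along any sequence of sizes with limit $W$.

An agent added to $N_s$ contributes at most the minimum of $k$ and the number of her draws that are free for $N_s$. By submodularity and the law of large numbers, $W(s+\delta)-W(s)\le\delta\,h(Z_m(s))+o(1)$ in probability. Letting $\delta\to0$, we get for every $s$
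\begin{equation}\label{eq:lowerZ}
h(Z_m(s))\ge W'(s+)-o(1)\quad\text{in probability}.
\end{equation}
Conversely, apply Lemma~\ref{lem:pin} to the goods of $o$, after truncating $D$. This gives
\[
\E\,h(Z_m(\sigma))\le\E\,\marg(o,N_{\sigma-\delta})+o(1).
\]
By concavity, the limit superior of the right side is at most the left derivative of $W$ at $\sigma-\delta$. Letting $\delta\to0$ yields $\limsup\E\,h(Z_m(\sigma))\le h(z)$. With~\eqref{eq:lowerZ}, this shows that $Z_m(\sigma)\to z$ in probability, so the indicators have the required limit. By~\eqref{eq:lowerZ} at $s=\sigma+\delta$, the quantity $\limsup_m\E[Z_m(\sigma)-Z_m(\sigma+\delta)]$ tends to $0$ with $\delta$. Lemma~\ref{lem:pin} then shows that the free sampled goods form a free set with probability $1-o(1)$.

Next we bound $W(\sigma)$ from below. By Lemma~\ref{lem:tree}(c), $\ln z=-\sigma h'(z)$. If more than $k$ goods of $o$ form a free set for $N_\sigma$, each of them is still free for $N_\sigma\cup\{o\}$, because $o$ can take $k$ of the others. Fact~\ref{fact:free}(b) and the Mecke formula therefore give
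\[
W(\sigma)\ge\sigma k\Pr(\Bin(D,z)>k)+1-z=\sigma\bigl(h(z)-zh'(z)\bigr)+1-z=\Phi_\sigma(z).
\]

For the upper bound, let $x=x^*(\sigma)$ and $c=h'(x)$. For $s\in[0,\sigma]$, add to $N_s$ a Poisson number, with mean $(\sigma-s)cm$, of agents who each draw one uniform good. Let $Z$ be the fraction of free goods in this scenario. The derivative in $s$ of its expected worth, divided by $m$, is at most $\E[h(Z)-cZ]$. By concavity of $h$, this is at most $h(x)-cx$. At $s=0$ the normalized expected worth is $1-e^{-\sigma c}=1-x$. Hence
\[
W(\sigma)\le1-x+\sigma(h(x)-cx)=\Phi_\sigma(x).
\]

Thus $W(\sigma)=\min\Phi_\sigma$ for almost every $\sigma$, and by continuity for all $\sigma$. The limit does not depend on the subsequence, so $\E W_m\to W$ along all sizes. At a regular $\sigma$, this minimum is differentiable with derivative $h(x^*(\sigma))$. The first part of the proof now gives the claim. \qed
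\end{proof}

\subsection{The Limit Formula and the Threshold}

\begin{proof}[of Theorem~\ref{thm:formula}]
For almost every $t$, the density $t\rho$ is regular. Apply Lemmas~\ref{lem:select} and~\ref{lem:tree}(a) with $t'=t$, and integrate over $t$. All quantities lie in $[0,k]$, so $\E[\sv_o\mid\text{the ball}]-\hat\sv_o^r\to0$ in mean square. Among all functions of the ball, the conditional expectation has the least mean squared distance from $\sv_o$. By Theorem~\ref{thm:local} and the Mecke formula, the function $\tilde\sv_o^r$ achieves at most $4k\,\E D/r$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:threshold}]
The density $0$ decouples with parameter $1$. Lemmas~\ref{lem:tree} and~\ref{lem:select}, with $t'=0$, $t'=t$, and $t'=1$, give
\begin{gather*}
\E\,\UB_o^r\to\int_0^1h\bigl(f_{t\rho}^{\circ r}(1)\bigr)dt,\qquad
\E\,\sv_o\to\int_0^1h\bigl(x^*(t\rho)\bigr)dt,\\
\E\,\LB_o^r\to\int_0^1h\bigl(f_{t\rho}^{\circ r}(x^*(\rho))\bigr)dt,
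\end{gather*}
where the last limit requires $\rho$ to be regular. As $r$ grows, $f_\sigma^{\circ r}(1)$ decreases to $x^+(\sigma)$. The function $x^+$ is non-increasing. It is also left-continuous, because a limit of fixed points is a fixed point.

For (b), there is $\sigma_0\in(0,\rho)$ such that $x^+(\sigma_0)$ does not minimize $\Phi_{\sigma_0}$. By left-continuity, the same is true on an interval ending at $\sigma_0$. Hence $\gamma=\int_0^1[h(x^+(t\rho))-h(x^*(t\rho))]\,dt$ is positive, and it is a lower bound for every $r$.

For (a), we claim that $x^+$ is continuous on $[0,\rho_c)$. Suppose that its right limit $\alpha$ at some $\sigma<\rho_c$ is smaller than $\beta=x^+(\sigma)$. Since $x^+=x^*$ below $\rho_c$, both $\alpha$ and $\beta$ minimize $\Phi_\sigma$. For $s>\sigma$, the derivative of $\Phi_s$ is positive above $x^+(s)$. Letting $s$ decrease to $\sigma$ shows that $\Phi_\sigma$ is non-decreasing on $[\alpha,\beta]$, and hence constant there. This is impossible, because $\Phi_\sigma$ is analytic on $(0,1)$ and its derivative tends to $-\infty$ at $0$.

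By the claim and the monotonicity of minimizers, every density below $\rho_c$ is regular. Let $\sigma<\rho<\rho_c$. Since $f_\sigma\ge f_\rho$, the iterates $f_\sigma^{\circ r}(x^*(\rho))$ increase to a fixed point $y$ of $f_\sigma$ with $x^+(\rho)\le y\le x^+(\sigma)$. By continuity, $y=x^+(s)$ for some $s\in[\sigma,\rho]$. If $y<1$, then $h'(y)>0$, and $f_s(y)=f_\sigma(y)$ forces $s=\sigma$. If $y=1$, then $y=x^+(\sigma)$ trivially. So the limits of both bounds tend to $\int_0^1h(x^+(t\rho))\,dt$ as $r\to\infty$. \qed
\end{proof}

\begin{corollary}\label{cor:poisson}
Let $D$ be Poisson with mean $a>0$. For $k=1$, we have $\rho_c=\infty$ if $a\le e$, and $\rho_c=1$ if $a>e$. For $k=2$, we have $\rho_c=\infty$ if and only if $a\le2e^{3/4}$.
\end{corollary}

\begin{proof}
Here $h'(1)>0$, and the fixed points of $f_\sigma$ are the solutions of $R(x)=\sigma$, where $R(x)=\ln(1/x)/h'(x)$. If $R$ is strictly decreasing, the fixed point is always unique and $\rho_c=\infty$. Conversely, if $\rho_c=\infty$, then $x^+$ decreases continuously from $1$ to $0$ and satisfies $R(x^+(\sigma))=\sigma$. So $R$ is strictly decreasing.

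Put $u=ax$. For $k=1$ we have $h'(x)=ae^{-u}$, and $R'(x)\le0$ is equivalent to $a\le ue^{1/u}$. For $k=2$ we have $h'(x)=ae^{-u}(1+u)$, and the condition is $a\le ue^{(1+u)/u^2}$. Both inequalities hold automatically when $u\ge a$. Each right side first decreases and then increases. Their minima are $e$, at $u=1$, and $2e^{3/4}$, at $u=2$. This determines when $\rho_c=\infty$.

Finally, let $k=1$ and $a>e$. Then $R$ decreases, increases, and decreases again, so there are at most three fixed points. We have $f_1=\psi\circ\psi$ with $\psi(x)=e^{-ax}$. The unique fixed point $x_0$ of $\psi$ satisfies $ax_0>1$, so $f_1'(x_0)>1$ and $x_0$ is a strict local maximum of $\Phi_1$. Hence $f_1$ has exactly three fixed points $x_1<x_0<x_2$, and $\psi$ exchanges $x_1$ and $x_2$. It follows that
\[
\Phi_1(x_1)=\Phi_1(x_2)=2-x_1-x_2-ax_1x_2 ,
\]
so both are minimizers. For $\sigma<1$, every minimizer lies in $[x_2,1]$, where $R$ is strictly decreasing, and so $x^*(\sigma)=x^+(\sigma)$. For $\sigma>1$, every minimizer is at most $x_1$. But $R>1$ on $(x_0,x_2)$, so this interval contains a fixed point when $\sigma$ is slightly greater than $1$. Thus $\rho_c=1$. \qed
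\end{proof}

For $k=1$, the constant $e$ is the one found by Karp and Sipser~\cite{KS81} for leaf removal in random graphs.

\section{Conclusions and Future Work}

We have shown that the bounds of Lupia et al., extended to radius $r$, converge for every agent at a rate governed by the size of the ball, and that logarithmic radius is both sufficient and necessary in the worst case. On sparse instances a constant radius determines the values of most agents. Above the critical density of the random model, it does so even though no bound of that radius can certify them.

Several questions remain. Theorem~\ref{thm:bounds} does not by itself give a polynomial-time algorithm on graphs of exponential growth, where a ball of logarithmic radius may contain all agents. We do not know whether the rate $1/r$ in Theorem~\ref{thm:local} is optimal, and Theorem~\ref{thm:threshold} leaves open the case $\rho=\rho_c$. Finally, it would be useful to compute the threshold in random models with many short cycles, which are closer to real co-authorship graphs.

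\end{document}
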